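# Weighted Likelihood Inference under an Arbitrary Distribution, and the Exact Distance from the Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the weighted likelihood estimator of Biswas et al. (2015) and Majumder et al. (2021), whose weights compare empirical and model tail probabilities. It is known to be asymptotically normal and efficient when the model is correct. We strengthen this in two directions. First, we prove asymptotic normality for a vector parameter when the data need not come from the model, with no moment or tail condition on their distribution. The estimating function has a linear expansion whose error bound is uniform over all distributions and has the best possible exponent. Second, at the model we find the exact order and the limit law of the difference between this estimator and the maximum likelihood estimator. The order is $(\log n)/n$ for a normal mean and $(\log n)^2/n$ for a normal standard deviation. For the normal mean, the deficiency tends to infinity for every weight function in the class.

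**Keywords** Asymptotic Normality · Deficiency · Influence Function · Misspecification · Weighted Likelihood

## 1 Introduction

We consider the large sample behaviour of weighted likelihood estimators based on distribution functions. Let $X_1,\dots,X_n$ be independent real observations with common distribution $G$. The model is $\{F_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ open and score function $u_\theta$. The weighted likelihood estimator (WLE) solves

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n w_\theta(X_i)u_\theta(X_i)=0,\tag{1}$$

where $w_\theta(X_i)$ is small if the data and the model disagree at $X_i$.

Field and Smith (1994) based such weights on model tail probabilities. Markatou et al. (1997, 1998) based them on the Pearson residuals of Lindsay (1994), which require density estimation in continuous models. Biswas et al. (2015) used instead the ratio of empirical to model tail probabilities, and Majumder et al. (2021) developed the theory of that proposal. Their Theorem 3 treats a scalar parameter with $G=F_{\theta_0}$. It shows that the WLE is asymptotically normal and equivalent to the maximum likelihood estimator (MLE) up to $o_p(n^{-1/2})$.

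The closest later result is that of Agostinelli et al. (2025, Theorems 1 and 2). They use a modified residual based on half-space depth, and allow vector parameters and multivariate data. Their theorems also assume that the model is correct and are of first order. Limit theory off the model is available for density based minimum disparity estimators (Beran 1977; Kuchibhotla and Basu 2017), but these solve a different equation.

Two questions therefore remain. What is the distribution of the WLE under contamination, the situation for which it was designed? And how far is it from the MLE when the model is correct? We answer the first in Theorems 1 and 2. The main observation is that the weighted score is bounded by a power of the tail probability of $G$ itself, whatever $G$ is. We answer the second in Theorem 3. The limit there is Gaussian or a Poisson series, according to the growth of the score. A similar division occurs for weighted norms of the empirical process (Csörgő and Horváth 1988), and our proof of the Gaussian case uses the weighted approximation of Csörgő et al. (1986).

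Section 2 defines the estimator and lists our conditions. Section 3 gives the theory under a general distribution, and Section 4 the higher order theory at the model. Section 5 contains examples and Section 6 some closing remarks. The proofs are collected in the Appendix.

## 2 The Estimating Function and the Regularity Conditions

### 2.1 The Residual Function and the Weight Function

All distributions live on a fixed Borel set $\mathcal X\subset\mathbb R$. Put

$$F_\theta(x)=P_\theta(X\le x),\qquad S_\theta(x)=P_\theta(X\ge x),\qquad m_\theta=\min(F_\theta,S_\theta).$$

For any distribution $G$, write $G^-(x)=G(-\infty,x]$, $G^+(x)=G[x,\infty)$ and $G^0(x)=1$. The empirical distribution is $F_n$.

Fix $p\in(0,1/2]$ and divide $\mathcal X$ into the regions $A^-_\theta=\{F_\theta\le p\}$, $A^0_\theta=\{p<F_\theta<1-p\}$ and the remainder $A^+_\theta$. The residual $\tau$ equals $F_n^-/F_\theta-1$, $0$ and $F_n^+/S_\theta-1$ on these three regions, and the weight is $H(\tau)$. With $K(r)=H(r-1)$, define for $0<t\le1$

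$$\varphi^-_\theta(t,x)=K\Big(\frac t{F_\theta(x)}\Big)u_\theta(x),\qquad \varphi^0_\theta(t,x)=u_\theta(x),\qquad \varphi^+_\theta(t,x)=K\Big(\frac t{S_\theta(x)}\Big)u_\theta(x).$$

We set $\varphi^\pm_\theta=0$ when its denominator vanishes, so points beyond the ends of the support get weight zero. Finally let

$$\psi_{G,\theta}(x)=\varphi^j_\theta(G^j(x),x)\quad (x\in A^j_\theta),\qquad \Psi_G(\theta)=\int\psi_{G,\theta}\,dG .$$

Then $\Psi_n=\Psi_{F_n}$.

The function $\Psi_n$ can jump when an observation changes region. We therefore call $\theta$ a *root* if $0\in\overline\Psi_n(\theta)$, where

$$\overline\Psi_n(\theta)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{\Psi_n(\theta'):|\theta'-\theta|<\delta\}.$$

Every exact solution of (1) is a root, and a root at which $\Psi_n$ is continuous is an exact solution.

### 2.2 Regularity Conditions

The conditions concern a neighbourhood of a point $\theta_*$. The symbol $\nabla$ denotes the gradient or Jacobian in $\theta$.

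**(A1)** $K:(0,\infty)\to[0,1]$ is twice continuously differentiable, $K(1)=1$, and
$$K(r)+r|K'(r)|+r^2|K''(r)|\le C/(1+r).$$
In particular $K'(1)=0$.

**(A2)** For each $x$, the functions $F_\theta(x)$ and $S_\theta(x)$ are continuously differentiable in $\theta$, and so is $u_\theta(x)$ where $m_\theta(x)>0$. For some $b\in(0,1/2)$,
$$|\nabla F_\theta|\le CF_\theta^{1-b},\quad |\nabla S_\theta|\le CS_\theta^{1-b},\quad |u_\theta|\le Cm_\theta^{-b},\quad |\nabla u_\theta|\le Cm_\theta^{-2b}.$$

**(A3)** At $\theta=\theta_*$ we have $E_\theta u_\theta=0$, and $I=E_\theta u_\theta u_\theta^\top=-E_\theta\nabla u_\theta$ is positive definite.

The next condition is used only off the model, and concerns only the points where the regions meet.

**(A4)** One of the following holds.

- (a) The values $F_{\theta_*}(x)$, $x\in\mathcal X$, are bounded away from $p$ and $1-p$.
- (b) $\mathcal X=\mathbb R$ and $F_\theta$ is continuous. The equations $F_\theta(x)=p$ and $F_\theta(x)=1-p$ have unique solutions $c_-(\theta)$ and $c_+(\theta)$, continuously differentiable in $\theta$. Near $c_\pm(\theta_*)$, the score is continuous in $(\theta,x)$ and $G$ has a continuous density $g$.

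All four families of weights in Majumder et al. (2021) satisfy (A1). The first of them is $K(r)=r^{\alpha-1}e^{-(\alpha-1)(r-1)}$, $\alpha>1$.

The three univariate models used in that paper (normal, exponential and Poisson) satisfy (A2) for every $b>0$. Indeed $u_\theta$, $\nabla u_\theta$, $\nabla\log F_\theta$ and $\nabla\log S_\theta$ grow at most like a power of the logarithm of the relevant tail probability. Condition (A2) also allows the support to depend on $\theta$. It cannot be relaxed to $b=1/2$ without admitting infinite Fisher information; see Section 5.

## 3 Theoretical Properties under an Arbitrary Distribution

### 3.1 A Uniform Linear Expansion

Define

$$\begin{aligned}\xi_{G,\theta}(y)=\psi_{G,\theta}(y)-\Psi_G(\theta)&+\int_{A^-_\theta}\partial_t\varphi^-_\theta(G^-(x),x)\{\mathbf 1_{y\le x}-G^-(x)\}\,dG(x)\\&+\int_{A^+_\theta}\partial_t\varphi^+_\theta(G^+(x),x)\{\mathbf 1_{y\ge x}-G^+(x)\}\,dG(x).\end{aligned}$$

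**Theorem 1** *Assume (A1) and (A2). There are a closed ball $B$ centred at $\theta_*$ and a constant $C$ such that the following hold for every distribution $G$ and every $n$.*

1. *For $\theta\in B$, the function $\xi_{G,\theta}$ has mean zero under $G$, satisfies $|\xi_{G,\theta}|\le C\{(G^-)^{-b}+(G^+)^{-b}\}$, and*
$$E\Big|\Psi_n(\theta)-\Psi_G(\theta)-\frac1n\sum_{i=1}^n\xi_{G,\theta}(X_i)\Big|\le Cn^{b-1}.$$
2. *$E\sup_{\theta\in B}|\Psi_n(\theta)-\Psi_G(\theta)|\le Cn^{-1/2}$.*

It follows that the moments of $\xi_{G,\theta}$ of any order below $1/b$ are bounded uniformly in $G$. This holds even when the score has no expectation under $G$. The exponent $b-1$ is attained in Section 5.

### 3.2 Consistency and Asymptotic Normality

Let $D_G(\theta)=D^\circ_G(\theta)-J_-+J_+$, where

$$D^\circ_G(\theta)=-\sum_j\int_{A^j_\theta}\nabla\varphi^j_\theta(G^j(x),x)\,dG(x),$$

$$J_\pm=\Big\{K\Big(\frac{G^\pm(c_\pm)}p\Big)-1\Big\}\,g(c_\pm)\,u_\theta(c_\pm)\,(\nabla c_\pm)^\top .\tag{2}$$

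We take $J_\pm=0$ in case (a) of (A4), and also when $G^\pm(c_\pm)=0$.

**Lemma 1** *Under (A1), (A2) and (A4), $\Psi_G$ is continuously differentiable near $\theta_*$, with Jacobian $-D_G$.*

**Theorem 2** *Let $\Psi_G(\theta_G)=0$, and assume (A1) and (A2) with $\theta_*=\theta_G$. Suppose that either*

- *(A4) holds and $D=D_G(\theta_G)$ is nonsingular, or*
- *$G=F_{\theta_G}$ and (A3) holds, in which case put $D=I$.*

*Then for all small $\delta>0$, with probability tending to one, there is a root within distance $\delta$ of $\theta_G$. Every sequence $\hat\theta_n$ of such roots satisfies*

$$\sqrt n(\hat\theta_n-\theta_G)=D^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_{G,\theta_G}(X_i)+o_p(1)\ \xrightarrow{\mathcal D}\ N(0,V_G),$$

*where $V_G=D^{-1}E_G[\xi_{G,\theta_G}\xi_{G,\theta_G}^\top](D^{-1})^\top$.*

At the model $\xi_{G,\theta_G}=u_{\theta_G}$ and $V_G=I^{-1}$. This is the conclusion of Majumder et al. (2021, Theorem 3), now for every $d$ and $p$.

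The hypotheses off the model hold for all sufficiently light contaminations that respect (A4). Let $\mathcal G_\epsilon$ consist of all $G$ within total variation distance $\epsilon$ of $F_{\theta_0}$. In case (b) of (A4), we also require a continuous density, bounded by a fixed constant, on a fixed neighbourhood of $c_\pm(\theta_0)$. Elsewhere $G$ is unrestricted.

**Corollary 1** *Assume (A1)–(A3), and the parts of (A4) that concern the model, with $\theta_*=\theta_0$. There are $\delta,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $G\in\mathcal G_\epsilon$, then $\Psi_G$ has exactly one zero $\theta_G$ within distance $\delta$ of $\theta_0$, Theorem 2 applies at $\theta_G$, and $|\theta_G-\theta_0|\le C\epsilon^{1-b}$. Moreover,*

$$\sup_{G\in\mathcal G_\epsilon}|V_G-I^{-1}|\to0\qquad\text{as }\epsilon\to0 .$$

Thus the asymptotic variance is stable under contamination, although the influence function at the model may be unbounded. The variance of the sample mean, in contrast, is infinite for some members of every $\mathcal G_\epsilon$ around a normal distribution.

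### 3.3 The Influence Function

Theorem 2 identifies the influence function as $D^{-1}\xi_{G,\theta_G}$. For $p=1/2$, Theorem 1 of Majumder et al. (2021) has the same numerator, but has $D^\circ_G$ in place of $D$. The additional term

$$J_+-J_-=\{K(2G^+(c))-K(2G^-(c))\}\,g(c)\,u_\theta(c)(\nabla c)^\top$$

arises because the model median $c(\theta)$ moves with $\theta$. It vanishes at the model, but not in general, as an example in Section 5 shows.

## 4 Higher Order Analysis at the Model

Let $G=F_{\theta_0}$ and $h=H''(0)$. We add one condition.

**(A5)** Each $F_\theta$ is continuous, and $H(\tau)=1+h\tau^2/2+O(|\tau|^3)$ as $\tau\to0$. Where $m_\theta>0$, the score has a continuous second derivative in $\theta$, bounded by $Cm_\theta^{-3b}$.

Let $\hat\theta_n$ be as in Theorem 2, and let $\tilde\theta_n$ be a $\sqrt n$-consistent solution of the likelihood equation. Fix $\lambda\in\mathbb R^d$ and put

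$$\Delta_n=n\lambda^\top(\hat\theta_n-\tilde\theta_n),\qquad q(t)=\lambda^\top I^{-1}u_{\theta_0}(F_{\theta_0}^{-1}(t)).$$

For $\rho,\gamma\ge0$, let $\ell(t)=t^{-\rho}\{\log(1/t)\}^\gamma$. We say that $q$ has *tail type* $(\rho,\gamma)$ if

$$q(t)/\ell(t)\to a_-,\qquad q(1-t)/\ell(t)\to a_+\qquad(t\downarrow0),$$

where $a_\pm$ are finite and not both zero.

**Theorem 3** *Assume (A1)–(A3) and (A5) with $\theta_*=\theta_0$. Then $\hat\theta_n-\tilde\theta_n=O_p(n^{b-1})$, and the following hold.*

1. *Let $q$ have tail type $(0,\gamma)$ and let $b<1/4$. Then $(\Delta_n-h\mu_n)/v_n\xrightarrow{\mathcal D}N(0,h^2)$, where*
$$\mu_n=\frac12\int_{1/n}^p\frac{q(t)+q(1-t)}t\,dt,\qquad v_n^2=\frac{a_-^2+a_+^2}{2\gamma+1}(\log n)^{2\gamma+1}.$$
2. *Let $q$ have tail type $(\rho,\gamma)$ and let $b<1/4+\rho/2$. Suppose that either $\rho>0$, or $\rho=0$, $\gamma>0$ and $h=0$. Then*
$$\frac{\Delta_n}{n^\rho(\log n)^\gamma}\xrightarrow{\mathcal D}a_-Y_-+a_+Y_+ .$$
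*Here $Y_\pm$ are independent copies of the nondegenerate variable*
$$Y=\sum_{i\ge1}\{K(i/\Gamma_i)-1\}\,\Gamma_i^{-\rho},$$
*and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process.*
3. *If $b<1/4$ and $\int_0^p\{|q(t)|+|q(1-t)|\}\,dt/t<\infty$, then $\Delta_n=O_p(1)$.*

In multinomial models, Lindsay (1994) showed that zero curvature of the residual adjustment function gives second order efficiency. The analogous choice here is $h=0$. It reduces the order of $\Delta_n$, but by part 2 it does not make $\Delta_n$ bounded when the score is unbounded. For the normal mean this can be expressed through the deficiency of Hodges and Lehmann (1970).

**Corollary 2** *In the $N(\theta,1)$ model, let $H$ satisfy (A1) and (A5). Let $\hat\theta_n$ be a translation equivariant choice of the root in Theorem 2, such as the root nearest to $\bar X$. Put $k_n=1/E(\hat\theta_n-\theta)^2$, the sample size at which the sample mean has the same mean squared error. Then*

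$$\liminf_{n\to\infty}\frac{n-k_n}{(\log n)^2}\ge2h^2,\qquad \liminf_{n\to\infty}\frac{n-k_n}{\log n}>0 .$$

## 5 Some Examples

**Standard models.** The following limits come from substituting $q$ in Theorem 3. For the first weight family, $h=1-\alpha$. In the first two rows both normal parameters may be unknown.

| Parameter | Normalized difference | Limit |
|---|---|---|
| Normal mean $\mu$ | $n(\hat\mu-\bar X)/(\sigma\log n)$ | $N(0,2h^2)$ |
| Normal scale $\sigma$ | $\{n(\hat\sigma-\tilde\sigma)/\sigma-\frac h2(\log n)^2\}/(\log n)^{3/2}$ | $N(0,2h^2/3)$ |
| Exponential mean $\theta$ | $\{n(\hat\theta-\bar X)/\theta-\frac h4(\log n)^2\}/(\log n)^{3/2}$ | $N(0,h^2/3)$ |
| Logistic location $\theta$ | $n(\hat\theta-\tilde\theta)/(\log n)^{1/2}$ | $N(0,18h^2)$ |
| Cauchy location $\theta$ | $n(\hat\theta-\tilde\theta)$ | bounded in probability |

For the second row, $q(t)=q(1-t)=\sigma\log(1/t)+O(\log\log(1/t))$. Since $h\le0$, the leading term shrinks the scale estimates.

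**A shifted gamma model.** Let the density be proportional to $y^{k-1}e^{-y}$, where $y=x-\theta>0$ and $k>2$ is known. This is the regular range in Smith (1985). Here $u_\theta=1-(k-1)/y$, $I=1/(k-2)$, and $F_\theta$ is of order $y^k$ as $y\downarrow0$. So (A2), (A3) and (A5) hold with $b=1/k$, and the tail type is $(1/k,0)$.

By part 2 of Theorem 3, $n^{1-b}(\hat\theta_n-\tilde\theta_n)$ has a nondegenerate limit. Its proof shows the same for $n^{1-b}$ times the remainder in Theorem 1. The exponent $b-1$ is therefore sharp for every $b\in(0,1/2)$. At $k=2$ the Fisher information is infinite.

**A nonzero boundary term.** Take the exponential model with mean $\theta$, the first weight family and $p=1/2$. Let $G=(1-\epsilon)F_1+\epsilon\delta_1$, with $\delta_1$ the point mass at $1$. At $\theta=1$ the population residuals are uniformly $O(\epsilon)$ and $\int u_1\,dG=0$. Hence $\Psi_G(1)=O(\epsilon^2)$, and (7) below gives $\theta_G=1+O(\epsilon^2)$.

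At the median $c=\theta_G\log2$ we then have $G^-(c)=(1-\epsilon)/2+O(\epsilon^2)<1/2$. This weight satisfies $K(1+\tau)>K(1-\tau)$ for $0<\tau<1$, and $g(c)$, $u_{\theta_G}(c)$ and $\nabla c$ are nonzero. So $J_+-J_-\ne0$ for all small $\epsilon>0$.

## 6 Conclusion

The WLE remains asymptotically normal under contamination with arbitrary tails, and its variance changes continuously as the contamination is introduced. At the model its efficiency has a second order cost, determined by $H''(0)$ and the tails of the score in the usual models.

The results have limits. They concern univariate data and roots near a given population root, so they do not settle the choice among distant roots. Our conditions are growth conditions, and we do not claim that they follow from conditions (C1)–(C6) of Majumder et al. (2021). The normalizations in Theorem 3 are often logarithmic, so the limit laws need not be accurate at moderate sample sizes.

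## Appendix: Proofs

Constants $C$ may change from line to line and never depend on $G$ or $n$. Expectations of suprema are outer expectations. The upper tail is treated exactly like the lower tail.

### A.1 Preliminary Bounds

By (A2), $F_\theta(x)$ and $S_\theta(x)$ are Lipschitz in $\theta$, uniformly in $x$. Choose $B$ so that $|F_\theta-F_{\theta_*}|\le p/4$ for $\theta\in B$, and put

$$A^-=\{F_{\theta_*}\le\tfrac{5p}4\},\qquad A^0=\{\tfrac{3p}4\le F_{\theta_*}\le1-\tfrac{3p}4\},\qquad A^+=\{F_{\theta_*}\ge1-\tfrac{5p}4\}.$$

For $\theta\in B$ we have $A^j_\theta\subset A^j$. Also $m_\theta\ge F_\theta/4$ on $A^-$, $m_\theta\ge p/2$ on $A^0$, and $m_\theta\ge S_\theta/4$ on $A^+$.

For every $G$ we have $G\{G^\pm\le t\}\le t$. Hence

$$\int f(G^\pm)\,dG\le\int_0^1f(t)\,dt\qquad\text{for nonincreasing }f\ge0.\tag{3}$$

**Lemma 2** *For $x\in A^j$, the functions $\varphi=\varphi^j_\theta(t,x)$ and $\partial_t\varphi$ are continuously differentiable in $\theta\in B$, and*

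$$|\varphi|+t|\partial_t\varphi|+t^2|\partial_t^2\varphi|\le Ct^{-b},\qquad |\nabla\varphi|+t|\nabla\partial_t\varphi|\le Ct^{-2b}.$$

*Proof.* The case $j=0$ is immediate. Let $j=-$, $r=t/F_\theta(x)$ and $K_k(r)=r^kK^{(k)}(r)$. Where $F_\theta(x)>0$,

$$t^k\partial_t^k\varphi=K_k(r)u_\theta,\qquad \nabla\{K_k(r)u_\theta\}=K_k(r)\nabla u_\theta-rK_k'(r)\,u_\theta(\nabla F_\theta)^\top/F_\theta .$$

Moreover $rK_0'=K_1$ and $rK_1'=K_1+K_2$. The quantities to be bounded are therefore at most $C(1+r)^{-1}F_\theta^{-c}$, with $c=b$ or $2b$. Since $(1+r)^{-1}\le r^{-c}$, this is at most $Ct^{-c}$.

Now suppose $F_{\theta_1}(x)=0$. By (A2), $F_\theta^b$ is Lipschitz in $\theta$, so $F_\theta\le C|\theta-\theta_1|^{1/b}$. Then $|K_k(r)u_\theta|\le CF_\theta^{1-b}/t=o(|\theta-\theta_1|)$. For $k=0,1$ its gradient is at most $CF_\theta^{1-2b}/t$, which tends to zero. So continuous differentiability holds at $\theta_1$ too. ∎

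Fix $\eta\in(0,1)$ with $\beta=b(1+\eta)<1/2$. Interpolating between the two bounds of Lemma 2 gives

$$|\varphi^j_\theta-\varphi^j_{\theta'}|+t|\partial_t(\varphi^j_\theta-\varphi^j_{\theta'})|\le C|\theta-\theta'|^\eta t^{-\beta}.\tag{4}$$

Given $X_i=x$, put $t=G^-(x)$ and $T=F_n^-(x)$. Then $nT=1+N$, with $N$ binomial $(n-1,t)$. For $nt\ge1$ and $k=1,2,3$,

$$E\big[|T/t-1|^k\max(1,t/T)^3\big]\le C(nt)^{-k/2}.\tag{5}$$

This follows from the Cauchy–Schwarz inequality, the binomial moment bound $E|T/t-1|^{2k}\le C(nt)^{-k}$, and

$$E(1+N)^{-6}\le6!\,E\frac1{(N+1)\cdots(N+6)}\le\frac{6!}{(nt)^6}.$$

If $nt<1$, then $T>t$. So for all $t$,

$$E|T^{-\beta}-t^{-\beta}|\le Cn^{-1/2}t^{-\beta-1/2}.\tag{6}$$

The last function is integrable on $(0,1)$.

### A.2 Proof of Theorem 1

*Part 1.* By Lemma 2 and (3), the first integral in $\xi_{G,\theta}(y)$ is bounded by

$$C\int\max\{G^-(x),G^-(y)\}^{-1-b}\,dG(x)+C\le CG^-(y)^{-b}.$$

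It has mean zero by Fubini's theorem. The remaining terms are handled likewise, which gives the assertions on $\xi_{G,\theta}$.

Write $\varphi=\varphi^-_\theta$, $t_i=G^-(X_i)$ and $T_i=F^-_n(X_i)$. We must approximate

$$\frac1n\sum_i\mathbf 1_{A^-_\theta}(X_i)\{\varphi(T_i,X_i)-\varphi(t_i,X_i)\}$$

by the sample mean of that first integral. The terms with $t_i<1/n$ contribute at most $C\int_0^{1/n}t^{-b}dt=Cn^{b-1}$ in expected absolute value.

For the other terms, expand to first order in $T_i-t_i$. The remainder is at most $Ct_i^{-b}(T_i/t_i-1)^2\max(1,t_i/T_i)^3$. By (5) and (3), its total contribution is at most $Cn^{-1}\int_0^1\max(t,1/n)^{-1-b}dt\le Cn^{b-1}$.

The linear terms sum to $n^{-2}\sum_{i,l}k(X_i,X_l)$, where

$$k(x,y)=\mathbf 1\{x\in A^-_\theta,\ G^-(x)\ge1/n\}\ \partial_t\varphi(G^-(x),x)\{\mathbf 1_{y\le x}-G^-(x)\}.$$

Lemma 2 and (3) give

$$E|k(X_1,X_1)|\le Cn^b,\qquad E|k(X_1,X_2)|^2\le Cn^{2b},\qquad E|k(X_1,X_2)|\le C.$$

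So the diagonal contributes $O(n^{b-1})$. Put $k_1(y)=Ek(X_1,y)$. Since $Ek(x,X_2)=0$, the kernel $k(x,y)-k_1(y)$ has zero conditional mean given either argument. Its off-diagonal sum, divided by $n^2$, therefore has $L^2$ norm at most $Cn^{b-1}$.

What remains is $(n-1)n^{-2}\sum_lk_1(X_l)$. Replacing $n-1$ by $n$ costs $O(1/n)$. Removing the restriction $G^-(x)\ge1/n$ from $k_1$ costs at most $C\int_{G^-<1/n}(G^-)^{-b}dG\le Cn^{b-1}$ in $L^1$. This proves part 1.

*Part 2.* Decompose

$$\Psi_n(\theta)-\Psi_G(\theta)=\int\psi_{G,\theta}\,d(F_n-G)+\int(\psi_{F_n,\theta}-\psi_{G,\theta})\,dF_n=:P_n(\theta)+Q_n(\theta).$$

By Lemma 2, $\sup_B|Q_n|\le Cn^{-1}\sum_ie_i$, where

$$e_i=\sum_\pm|F_n^\pm(X_i)^{-\beta}-G^\pm(X_i)^{-\beta}|.$$

By (6) and (3), $Ee_i\le Cn^{-1/2}$.

For $P_n$, consider the coordinates of the functions $\mathbf 1_J\mathbf 1_{A^j}\varphi^j_\theta(G^j(\cdot),\cdot)$, with $J$ an interval and $\theta\in B$. Each $\psi_{G,\theta}$ is a sum of three such functions. The function $M=C(G^j)^{-\beta}$ is an envelope, it bounds the Hölder constant in (4), and $\int M^2dG\le C$.

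There are at most $C\varepsilon^{-4}$ pairs of intervals $J_1\subset J_2$, with $\int_{J_2\setminus J_1}M^2dG\le\varepsilon^2$, such that every interval lies between the members of some pair. Combine these with an $\varepsilon^{1/\eta}$-net of $B$. The $L^2(G)$ bracketing numbers of the class are then at most $C\varepsilon^{-4-d/\eta}$, uniformly in $G$.

A class with finite bracketing integral is Donsker, and the expected supremum of its empirical process is at most a constant times that integral (van der Vaart 1998, Theorem 19.5 and Corollary 19.35). Thus $E\sup_B|P_n|\le Cn^{-1/2}$. ∎

The same decomposition gives the following.

**Lemma 3** *Suppose $G\{F_{\theta_*}\in\{p,1-p\}\}=0$, and let $\delta_n\to0$. Then*

$$\sup_{|\theta-\theta_*|\le\delta_n}|(\Psi_n-\Psi_G)(\theta)-(\Psi_n-\Psi_G)(\theta_*)|=o_p(n^{-1/2}).$$

*This holds for every $G$ if the regions $A^j_\theta$ are replaced by the fixed regions $A^j_{\theta_*}$.*

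*Proof.* Let $N_n$ be the set of points that change region for some $|\theta-\theta_*|\le\delta_n$. On $N_n$, $F_{\theta_*}$ is within $C\delta_n$ of $p$ or $1-p$, so $G(N_n)\to0$. For fixed regions $N_n$ is empty.

By (4), $\psi_{G,\theta}\to\psi_{G,\theta_*}$ in $L^2(G)$ as $\theta\to\theta_*$. The Donsker property therefore handles $P_n$. Again by (4), the increment of $Q_n$ is at most $Cn^{-1}\sum_ie_i\{\delta_n^\eta+\mathbf 1_{N_n}(X_i)\}$. Its mean is $o(n^{-1/2})$ by (6) and dominated convergence. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For fixed regions, Lemma 2 and (3) permit differentiation under the integral, since $2b<1$. The derivative is continuous by dominated convergence. This settles case (a).

In case (b), write $\Psi_G$ as the sum of the integrals over $(-\infty,c_-]$, $(c_-,c_+)$ and $[c_+,\infty)$. Each has continuous partial derivatives in $\theta$ and in its endpoints. If $G^\pm(c_\pm)=0$, then $g(c_\pm)=0$, and continuity there follows because $K$ is bounded. The derivative of the sum in $c_-$ is $(\varphi^-_\theta-u_\theta)g$, and that in $c_+$ is $(u_\theta-\varphi^+_\theta)g$. The chain rule gives (2). ∎

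*Proof of Theorem 2.* We first show that $\Psi_G$ has derivative $-D$ at $\theta_G$, and that the conclusion of Lemma 3 holds for $\delta_n=M/\sqrt n$, with $M$ any constant. Under (A4), both follow from Lemmas 1 and 3.

At the model, both statements hold for the versions with fixed regions. Their derivative is $E\nabla u_{\theta_G}=-I$, because $K(1)=1$ and $K'(1)=0$. A point that changes region has $m_\theta\ge p/2$. At such a point, $\psi_{G,\theta}$ differs from $u_\theta$ by $O(|\theta-\theta_G|^2)$ in either region. Similarly $\psi_{F_n,\theta}$ differs from $u_\theta$ by $O(|\theta-\theta_G|^2)+O_p(1/n)$, uniformly. So fixing the regions affects neither statement.

We shall use a consequence of the definition of $\overline\Psi_n$. If $|\Psi_n-f|\le e$ on an open set, with $f$ and $e$ continuous, then $|y-f(\theta)|\le e(\theta)$ for all $\theta$ in that set and all $y\in\overline\Psi_n(\theta)$.

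Take $\delta$ so small that the ball of radius $2\delta$ lies in $B$, and on that ball

$$|D^{-1}\Psi_G(\theta)+\theta-\theta_G|\le|\theta-\theta_G|/2 .$$

Let $\varepsilon_n=\sup_B|D^{-1}(\Psi_n-\Psi_G)|$, which is $O_p(n^{-1/2})$ by Theorem 1. For $|\theta-\theta_G|\le\delta$ and $y\in\overline\Psi_n(\theta)$,

$$|\theta+D^{-1}y-\theta_G|\le|\theta-\theta_G|/2+\varepsilon_n .$$

The map $\theta\mapsto\theta+D^{-1}\overline\Psi_n(\theta)$ has a closed graph and nonempty compact convex values. If $\varepsilon_n\le\delta/2$, it maps the closed $\delta$-ball into itself, and Kakutani's theorem gives a root. The same inequality shows that every root in this ball has $|\hat\theta_n-\theta_G|\le2\varepsilon_n$.

Finally, uniformly on balls of radius $M/\sqrt n$ about $\theta_G$,

$$\Psi_n(\theta)=\Psi_n(\theta_G)-D(\theta-\theta_G)+o_p(n^{-1/2}).$$

Hence $D(\hat\theta_n-\theta_G)=\Psi_n(\theta_G)+o_p(n^{-1/2})$. Part 1 of Theorem 1 and the central limit theorem finish the proof. ∎

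### A.4 Proof of Corollary 1

Write $F=F_{\theta_0}$. Suppose $|f(t,x)|+t|\partial_tf(t,x)|\le t^{-c}$, with $0<c<1$. For $G\in\mathcal G_\epsilon$ we claim

$$\Big|\int f(G^\pm(x),x)\,dG-\int f(F^\pm(x),x)\,dF\Big|\le C\epsilon^{1-c}.$$

Replacing $t$ by $\max(t,\epsilon)$ changes each integral by at most $C\epsilon^{1-c}$, by (3). Changing the integrating measure then costs $C\epsilon\cdot\epsilon^{-c}$. Changing the first argument costs $C\epsilon\int_0^1\max(t,\epsilon)^{-1-c}dt\le C\epsilon^{1-c}$. This proves the claim.

With Lemma 2, the claim gives

$$|\Psi_G(\theta_0)|\le C\epsilon^{1-b},\qquad \sup_B|D^\circ_G-D^\circ_F|\le C\epsilon^{1-2b}.$$

By dominated convergence, $D^\circ_F(\theta)\to I$ as $\theta\to\theta_0$. Also $|J_\pm|\le C(\epsilon+|\theta-\theta_0|)^2$. Thus $D_G(\theta)\to I$ uniformly over $\mathcal G_\epsilon$ as $(\epsilon,\theta)\to(0,\theta_0)$.

For small $\delta$ and $\epsilon_0$, the map $\theta\mapsto\theta+I^{-1}\Psi_G(\theta)$ is therefore a contraction of the closed $\delta$-ball into itself, with constant $1/2$. Its unique fixed point satisfies

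$$|\theta_G-\theta_0|\le2|I^{-1}\Psi_G(\theta_0)|\le C\epsilon^{1-b},\tag{7}$$

and $D_G(\theta_G)$ is nonsingular and tends to $I$.

It remains to show that $E_G\xi\xi^\top\to I$, where $\xi=\xi_{G,\theta_G}$. All limits below are uniform over $\mathcal G_\epsilon$. Let $E_s=\{m_{\theta_0}\ge s\}$. As $\epsilon\to0$, we have $\psi_{G,\theta_G}\to u_{\theta_0}$ and $\partial_t\varphi^\pm_{\theta_G}(G^\pm(x),x)\to0$ uniformly on each $E_s$.

Let $y\in E_s$ and $s'<\min(s,1/4)$. In the two integrals defining $\xi(y)$, the indicators vanish for $x\notin E_{s'}$. That range therefore contributes at most $C(s'+\epsilon)^{1-b}$. Letting $\epsilon\to0$ and then $s'\to0$ shows that $\xi\to u_{\theta_0}$ uniformly on $E_s$.

Finally $G(E_s^c)\le2s+\epsilon$, and by Theorem 1, $\xi$ has a uniformly bounded moment of some order greater than $2$. Letting $s\to0$ completes the proof. ∎

### A.5 Proof of Theorem 3

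Let $U_i=F_{\theta_0}(X_i)$, which are uniform, and let $V_i=\min(U_i,1-U_i)$. Put

$$R_n(\theta)=\sum_i\{w_\theta(X_i)-1\}u_\theta(X_i),\qquad \kappa_n=\int_{1/n}^1t^{-1/2-2b}\,dt .$$

Part 1 of Theorem 1 gives $R_n(\theta_0)=O_p(n^b)$. Note that $\kappa_n=O(n^b)$ and $n^{2b-1/2}=O(\kappa_n)$.

**Step 1: Reduction to the true parameter.** We show that

$$n(\hat\theta_n-\tilde\theta_n)=I^{-1}R_n(\theta_0)+O_p(\kappa_n).\tag{8}$$

Fix $M$, on which constants in this step may depend. We work with $|\theta-\theta_0|\le M/\sqrt n$, on the event $\min_iV_i\ge1/(Mn)$. This event has probability at least $1-2/M$.

Since $F_\theta^b$ and $S_\theta^b$ are Lipschitz in $\theta$, the values $\log F_\theta(X_i)$ and $\log S_\theta(X_i)$ differ from their values at $\theta_0$ by at most $Cn^{-1/2}V_i^{-b}$. This is $o(1)$ uniformly in $i$. Consequently, at $X_i$,

$$|u_\theta|\le CV_i^{-b},\qquad|u_\theta-u_{\theta_0}|\le Cn^{-1/2}V_i^{-2b},$$

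$$|\nabla u_\theta-\nabla u_{\theta_0}|\le Cn^{-1/2}V_i^{-3b}\le Cn^{b-1/2}V_i^{-2b}.$$

Observations with $V_i\ge p/2$ have bounded scores and residuals that are uniformly $O_p(n^{-1/2})$. They contribute $O_p(1)$ to $R_n(\theta)$, uniformly in $\theta$.

Observations with $U_i<p/2$ stay in the lower region. For these let $s_i=\log\{F_n^-(X_i)/U_i\}$, and let $L(s)=K(e^s)$. Then $L'(0)=0$ and $L''$ is bounded, so

$$|L(s)-1|\le Cs^2,\qquad |L(s+z)-L(s)|\le C(|sz|+z^2).$$

The $i$th term of $R_n(\theta)-R_n(\theta_0)$ is therefore at most

$$C\big\{|s_i|n^{-1/2}U_i^{-2b}+n^{-1}U_i^{-3b}+s_i^2n^{-1/2}U_i^{-2b}\big\}.$$

For $t\ge1/(Mn)$ we have $E(s_i^2\mid U_i=t)\le C/(nt)$. This follows from (5) if $nt\ge1$, and from $1\le T/t\le M(1+N)$ otherwise. The sum of the displayed bounds over $U_i\ge1/(Mn)$ thus has mean at most

$$C\int_{1/(Mn)}^1\big(t^{-1/2-2b}+t^{-3b}+n^{-1/2}t^{-1-2b}\big)\,dt\le C\kappa_n .$$

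Hence $R_n(\theta)=R_n(\theta_0)+O_p(\kappa_n)$, uniformly in $\theta$.

Next, $n^{-1}\sum_i\nabla u_{\theta_0}(X_i)=-I+O_p(n^{b-1/2})$. Indeed, the part with $V_i\ge1/n$ has variance at most $Cn^{-1}\int_{1/n}^1t^{-4b}dt\le Cn^{2b-1}$, and the rest has expected absolute value at most $Cn^{2b-1}$. By the bound on $\nabla u_\theta-\nabla u_{\theta_0}$, the same expansion holds uniformly in $\theta$.

For large $M$, both estimators lie inside the ball with probability close to one. The root property gives $\sum_iu_{\hat\theta_n}(X_i)=-R_n(\theta_0)+O_p(\kappa_n)$. Subtracting the likelihood equation yields

$$\{I+O_p(n^{b-1/2})\}\,n(\hat\theta_n-\tilde\theta_n)=R_n(\theta_0)+O_p(\kappa_n).$$

This proves (8) and the bound $O_p(n^{b-1})$.

We now have $\Delta_n=W_n^-+W_n^++O_p(\kappa_n)$. Here, with $N(t)=\#\{i:U_i\le t\}$,

$$W_n^-=\int_{(0,p]}\Big\{K\Big(\frac{N(t)}{nt}\Big)-1\Big\}q(t)\,dN(t),$$

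and $W_n^+$ is defined in the same way from $1-U_i$ and $q(1-t)$. If $b<1/4$, then $\kappa_n=O(1)$. By (5) and the boundedness of $K$,

$$E|W^-_n|\le Cn\int_0^p\min\{1,(nt)^{-1}\}|q(t)|\,dt\le C\int_0^p|q(t)|\,dt/t .$$

This proves part 3.

**Step 2: The Gaussian case.** Put $\ell_n=(\log n)^\gamma$, so that $\ell_n=o(v_n)$. We have $|q|\le C\ell_n$ on $[1/n,1-1/n]$ and $n\int_0^{1/n}|q|\le C\ell_n$. The range $t<1/n$ therefore contributes $O_p(\ell_n)$ to $W_n^-$.

Let $z(t)=N(t-)/(nt)-1$. At a jump of $N$ with $t\ge1/n$, (A5) gives

$$\Big|K\Big(\frac{N(t)}{nt}\Big)-1-\frac h2z(t)^2\Big|\le C\Big\{|z(t)|^3+\frac{|z(t)|}{nt}+\frac1{(nt)^2}\Big\}.$$

Given $U_i=t$, the right side has mean at most $C(nt)^{-3/2}$. Since $n\int_{1/n}^p(nt)^{-3/2}dt\le2$,

$$W_n^-=\frac h2\int_{1/n}^pz^2q\,dN+O_p(\ell_n).$$

The process $z$ is predictable, and $N$ has intensity

$$\frac{n-N(t-)}{1-t}=n-\frac{nt\,z(t)}{1-t}\le2n\qquad(t\le 1/2).$$

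The martingale part of the last integral has second moment at most $2n\int_{1/n}^pE(z^4)q^2dt\le C\ell_n^2$. Replacing the intensity by $n$ costs at most $C\ell_n\int_{1/n}^pnt\,E|z|^3dt\le C\ell_n$ in mean.

Let $\alpha_n(t)=\sqrt n\{N(t)/n-t\}$, $\bar t=\min(t,1-t)$ and $\omega_n(t)=q(t)\,\bar t^{\,-2}\,\mathbf 1\{1/n\le\bar t\le p\}$. Adding the two tails, we obtain

$$\Delta_n=\frac h2\int_0^1\alpha_n^2\,\omega_n\,dt+O_p(\ell_n).$$

By Csörgő et al. (1986), on a suitable probability space there are versions of $\alpha_n$ and Brownian bridges $B_n$ such that, for $0<\nu<1/4$,

$$\sup_{1/n\le t\le1-1/n}\frac{n^\nu|\alpha_n(t)-B_n(t)|}{\bar t^{\,1/2-\nu}}=O_p(1).$$

Since $E(|\alpha_n(t)|+|B_n(t)|)\le2\bar t^{\,1/2}$, it follows that

$$\int|\alpha_n^2-B_n^2|\,|\omega_n|\,dt=O_p(\ell_n)\int_{1/n}^{1/2}(nt)^{-\nu}\frac{dt}t=O_p(\ell_n).$$

It remains to study $Z_n=\int B_n^2\omega_n\,dt$. Its mean is $2\mu_n+O(1)$, and its variance is

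$$2\iint\omega_n(s)\omega_n(t)\{\min(s,t)-st\}^2\,ds\,dt .$$

Pairs $(s,t)$ in opposite tails contribute $O(1)$, as $q$ is integrable. For pairs in the lower tail, substitute $s=e^{-x}$ and $t=e^{-y}$. Their contribution is

$$2\iint_{[\log(1/p),\,\log n]^2}q(e^{-x})q(e^{-y})e^{-|x-y|}\,dx\,dy+O(1).$$

Convolution with $e^{-|x|}$ is bounded on $L^2$. So replacing $q(e^{-x})$ by $a_-x^\gamma$ causes an error $o((\log n)^{2\gamma+1})$. The contribution is thus $\{4a_-^2/(2\gamma+1)+o(1)\}(\log n)^{2\gamma+1}$. Adding the upper tail gives $\operatorname{Var}Z_n\sim4v_n^2$.

The variable $Z_n$ has the law of $\sum_k\theta_{nk}\zeta_k^2$, with $\zeta_k$ independent standard normal. The $\theta_{nk}$ are the eigenvalues of the form $f\mapsto\int f^2\omega_n$ on the space $\{f:f(0)=f(1)=0\}$ with squared norm $\int f'^2$. Hardy's inequality $\int f^2/\bar t^{\,2}\le4\int f'^2$ gives

$$\max_k|\theta_{nk}|\le C\ell_n=o(v_n).$$

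By Lyapunov's theorem, $(Z_n-2\mu_n)/(2v_n)\xrightarrow{\mathcal D}N(0,1)$. This proves part 1.

**Step 3: The Poisson case.** Put $r_n=n^\rho(\log n)^\gamma$. The hypotheses give $\kappa_n=o(r_n)$. Take $k=2$ if $\rho>0$ and $k=3$ otherwise. Then $|K(r)-1|\le C|r-1|^k$ for all $r>0$, and $k/2+\rho>1$.

The point processes $\{nU_i\}$ and $\{n(1-U_i)\}$ converge jointly to independent unit rate Poisson processes. Also $q(s/n)/r_n\to a_-s^{-\rho}$, uniformly on compact subsets of $(0,\infty)$. So for fixed $M\ge1$, the terms of $W_n^-/r_n$ with $nU_i\le M$ have the limit

$$a_-\sum_{\Gamma_i\le M}\{K(i/\Gamma_i)-1\}\Gamma_i^{-\rho},$$

jointly with the corresponding terms of the upper tail.

By (5), the remaining terms have expected absolute sum at most

$$C\frac n{r_n}\int_{M/n}^p(nt)^{-k/2}\ell(t)\,dt\le C\int_M^\infty s^{-k/2-\rho}\,ds .$$

The same bound holds for the terms of $Y$ with $\Gamma_i>M$, because given a point at $s$, its index is one plus a Poisson$(s)$ variable. Hence the series $Y$ converges absolutely almost surely. Letting $M\to\infty$ gives the stated limit.

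To see that $Y$ is nondegenerate, condition on $\Gamma_2,\Gamma_3,\dots$ with $\Gamma_2>1$. Then $\Gamma_1$ is uniform on $(0,\Gamma_2)$. The first term $\{K(1/\Gamma_1)-1\}\Gamma_1^{-\rho}$ is continuous in $\Gamma_1$, vanishes at $1$, and is negative near $0$. So it is not almost surely constant. ∎

### A.6 Proof of Corollary 2

The difference $\hat\theta_n-\bar X$ is translation invariant, so it is independent of $\bar X$. Therefore

$$1/k_n=1/n+n^{-2}E\Delta_n^2,\qquad n-k_n=\frac{E\Delta_n^2}{1+E\Delta_n^2/n}.$$

The last expression increases with $E\Delta_n^2$, and is read as $n$ if that moment is infinite.

Here $q=\Phi^{-1}$ has tail type $(0,1/2)$, with $a_\pm=\pm\sqrt2$ and $\mu_n=0$. Part 1 of Theorem 3 and Fatou's lemma give $\liminf E\Delta_n^2/(\log n)^2\ge2h^2$. If $h=0$, part 2 gives $\liminf E\Delta_n^2/\log n\ge2E(Y_+-Y_-)^2>0$. Both assertions follow. ∎
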